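\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\title{The stability threshold of a discrete-time decentralised medium access algorithm on a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{{\mathbb I}}
\def\Z{{\mathbb Z}}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time model of decentralised medium access analysed by Shneer and Stolyar. There are $N\ge4$ queues on a circle or on a line. In each slot the non-empty queues are inspected in a uniformly random order, and each sends one packet unless a neighbour is already sending. The numbers of arriving packets are i.i.d.\ over nodes and slots, with mean $\lambda$ and an otherwise arbitrary distribution. Shneer and Stolyar proved stability for $\lambda<2/5$ in both topologies. They conjectured that on the circle $2/5$ can be replaced by the {\em parking constant} $c_N$, the throughput of a node when all queues are non-empty, which tends to $(1-e^{-2})/2\approx0.4323$. We prove this conjecture for every $N\ge4$. The constant is best possible, because the system is transient for $\lambda>c_N$. If the arrivals have a finite second moment, we also bound the stationary mean queue length on the circle by a multiple of $1/(c_N-\lambda)$. For the line we improve the sufficient condition to $\lambda<5/12$.
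\end{abstract}

\section{Introduction}

This paper is about the stability of a system of interacting queues that models medium access control in a wireless network.

Nearby transmitters interfere with each other, so a network needs a rule that decides which of them may send at a given time. The first question about such a rule is which arrival rates it can carry while keeping the queues stable. The MaxWeight algorithm \cite{TE} carries the largest possible set of rates, but it requires central coordination. In CSMA (Carrier Sense Multiple Access) algorithms each node acts alone: it waits for a random time and then sends, provided that it hears none of its neighbours. CSMA can also be made maximally stable, by adapting the waiting times to the backlogs \cite{JW,ShahShin}.

We are concerned with the non-adaptive version, called {\em standard} CSMA in \cite{SS18}. All non-empty nodes compete in the same way, and empty nodes do not compete. The rule is simple, but the resulting process is not monotone: a node that becomes empty helps its neighbours and thereby hurts the nodes at distance two. For this reason the throughputs of the {\em saturated} system, in which no queue is ever empty, do not by themselves give a stability condition. In a continuous-time model, a network can be unstable although every arrival rate is below the corresponding saturation throughput \cite{Ven}.

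Shneer and Stolyar \cite{SS18} studied standard CSMA in discrete time, for $N$ nodes on a circle or on a line. In each slot the nodes attempt to transmit in a uniformly random order, and the arrivals are i.i.d.\ over nodes and slots with mean $\lambda$. When all nodes are non-empty, the transmitting nodes form a jammed configuration of the discrete parking problem \cite{Flory,Page}. On the circle each node then transmits with the same probability $c_N$, the parking constant. Its first values and its limit are
$$
c_4=\frac12,\quad c_5=\frac25,\quad c_6=\frac49,\quad c_7=\frac37,\qquad \lim_{N\to\infty}c_N=\frac{1-e^{-2}}2,
$$
and it decreases along even $N$ and increases along odd $N$ \cite[Appendix]{SS18}. The main theorems of \cite{SS18} say that both systems are stable if $N\ge4$ and $\lambda<2/5$. It is also observed there that the circle is unstable if $\lambda>c_N$, and it is conjectured that the circle is stable whenever $\lambda<c_N$.

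To our knowledge, $2/5$ has remained the best bound for general $N$ in both topologies. Later work found the exact threshold on the circle for a different, more conservative protocol, in which packets rather than nodes compete. That threshold is $1/3$ \cite{SS20,PS}. In that protocol the service rate of a node is non-increasing in all other queue lengths, a property which fails here.

Our {\bf main result} for the {\bf circle topology} is a proof of the conjecture. For every $N\ge4$ and every distribution of the i.i.d.\ arrivals, the system is stable if $\lambda<c_N$. This determines the stability region up to the single point $\lambda=c_N$, which we do not treat. It improves on $2/5$ for all $N\ge 4$ other than $N=5$, where $2/5$ was already exact. For arrivals with a finite second moment we also obtain an upper bound of order $1/(c_N-\lambda)$ on the stationary mean queue length, with a constant that depends on $N$ and on that moment.

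Our result for the {\bf line topology}, under the same assumptions, is that $\lambda<5/12$ is sufficient for stability. We do not claim that this constant is sharp.

The proof for the circle has two ingredients. The first concerns the dynamics. An empty node costs capacity unless its neighbours use the slot instead, and they always do so in the alternating pattern of empty and non-empty nodes. We show that independent arrivals break up this pattern. On average over time, and for any arrival distribution with $\lambda\ge3/10$, a given neighbour of an empty node is silent with probability at least $1/16$. The second ingredient is a quadratic Lyapunov function of long range, with coefficients built from those of $e^{z+1/z}$. This choice cancels exactly the oscillating effect that a distant empty node has on transmission probabilities. After a correction supplied by the first ingredient, empty nodes only improve the drift, and the saturated state becomes the worst case.

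Several tools come from earlier work. A quadratic Lyapunov function that accounts for silent pairs of neighbours was used in \cite{SS18} to prove stability for $\lambda<3/8$, and our argument for the line is a refinement of that one. The systematic use of quadratic forms for queueing networks is due to Kumar and Meyn \cite{KM}. Adding a lower-order term to average out fast variables is the perturbed Lyapunov function method (see, e.g., \cite{Kushner}). For the construction of the parking process from independent times, and for its occupation probabilities, see \cite{Gerin,SV}.

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} contains some preliminary lemmas and the statements of the main results, which are proved in Section~\ref{sec:proofs}. Open questions are listed in Section~\ref{sec:conclusion}. One explicit inequality is verified in the Appendix.

\section{Model and notation} \label{sec:model}

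There are $N\ge4$ nodes, labelled $1,\ldots,N$. In the line topology, $i$ and $i+1$ are neighbours for $1\le i<N$. In the circle topology, $N$ and $1$ are neighbours as well. Let $Q_i(n)$ be the number of packets at node $i$ at the start of slot $n$. We call the node {\em occupied} if $Q_i(n)>0$ and {\em empty} otherwise.

In each slot the nodes are inspected in a uniformly random order, drawn independently of everything else. A node transmits one packet if it is occupied and no neighbour inspected earlier is transmitting. Let $D_i(n)\in\{0,1\}$ indicate that node $i$ transmits in slot $n$. After the transmissions, $\xi_i(n)$ new packets arrive at node $i$, so that
$$
Q_i(n+1)=Q_i(n)-D_i(n)+\xi_i(n).
$$
Throughout, the variables $\xi_i(n)$ are i.i.d.\ over both $i$ and $n$. They are distributed as a non-negative integer-valued random variable $\xi$ with mean $\lambda\in(0,\infty)$.

The process $Q(n)$ is a Markov chain on $\Z_+^N$. We call the system {\em stable} if the empty state is positive recurrent and is reached from every state in finite expected time. A stable system has a unique stationary distribution.

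We extend a state $x=(x_1,\ldots,x_N)$ to all indices in $\Z$, periodically for the circle and by zeros for the line, and we do the same for $D$. Put
$$
\mu_i=\mu_i(x)=\P(D_i(0)=1\mid Q(0)=x),\qquad w_i=w_i(x)=1-\mu_i-\mu_{i+1}.
$$
Thus $w_i\ge0$ is the probability that nodes $i$ and $i+1$ are both silent. The parking constant $c_N$ is the common value of the $\mu_i$ on the circle when all nodes are occupied. (It is written $C_N/N$ in \cite{SS18}.)

We write $\|x\|=\sum_{i=1}^N|x_i|$, and $\I\{\cdot\}$ for an indicator. The one-step drift of a function $h$ of the state is
$$
\Delta h(x)=\E\big(h(Q(1))\mid Q(0)=x\big)-h(x).
$$
When only one slot is considered, we omit the time index in $D_i$ and $\xi_i$.

\section{Results} \label{sec:results}

Section~\ref{subsec:parking} collects what we need to know about a single slot. Section~\ref{subsec:criterion} reduces stability to one inequality for each occupied node. The main results are stated in Section~\ref{subsec:main}.

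\subsection{Some properties of transmission probabilities} \label{subsec:parking}

For $l\ge0$ let
$$
T_l(t)=\sum_{m=0}^l\frac{(-t)^m}{m!},\qquad d_l=T_l(1),
$$
and let $T_l=0$ and $d_l=0$ for $l<0$. Then $T_l'=-T_{l-1}$ and
$$
(d_0,d_1,d_2,d_3,d_4,d_5)=\Big(1,\,0,\,\frac12,\,\frac13,\,\frac38,\,\frac{11}{30}\Big).
$$
For $l\ge0$, the numbers $d_l$ decrease to $1/e$ along even $l$ and increase to $1/e$ along odd $l$. For $p,q\ge1$ define
$$
M(p,q)=\int_0^1T_{p-1}(t)\,T_{q-1}(t)\,dt.
$$
The next lemma puts the known occupation probabilities of the parking problem (see \cite{SV}) in a form that suits us. We include the short proof.

\begin{lemma} \label{lem:segment}
In either topology, suppose that node $i$ is occupied and that the nearest empty nodes on its two sides are $i-p$ and $i+q$. Then
$$
\mu_i=M(p,q),\qquad w_{i+k}=d_{p+k}\,d_{q-1-k}\quad\text{for }-p\le k\le q-1.
$$
\end{lemma}

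{\bf Proof.} Generate the order by giving the nodes independent inspection times, uniform on $[0,1]$. Consider an isolated segment of $l$ occupied nodes, and let $F_l(t)$ be the probability that a given end node has not started to transmit by time $t$. Put $F_0=1$. Until the end node is inspected, the other nodes behave as an isolated segment of length $l-1$. Hence $F_l(t)=1-\int_0^tF_{l-1}(s)\,ds$, and so $F_l=T_l$.

Suppose that node $i$ is inspected at time $t$. Until then, the $p-1$ occupied nodes on its left and the $q-1$ on its right behave as two independent isolated segments. So node $i$ transmits with conditional probability $T_{p-1}(t)T_{q-1}(t)$, which gives the first formula.

For the second formula, put $l=p+k$ and $r=q-1-k$. The first formula gives
$$
\mu_{i+k}+\mu_{i+k+1}=\int_0^1(T_{l-1}T_r+T_lT_{r-1})\,dt=-\int_0^1(T_lT_r)'\,dt=1-d_ld_r .
$$
This includes the cases $l=0$ and $r=0$, in which one of the two nodes is empty.
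\qed

\begin{lemma} \label{lem:simple}
The following hold in every state.

(i) If $x_j>0$, then $\mu_j\ge1/3$.

(ii) If $x_j>0$, then $\mu_{j+2}\le2\mu_j$.

(iii) If $x_j=0$ and $x_{j+2}>0$, then $w_j\ge\mu_{j+2}\ge1/3$.
\end{lemma}

{\bf Proof.} An occupied node transmits if it is inspected before its occupied neighbours, which gives (i). If $x_{j+1}=0$, the same observation gives $\mu_j\ge1/2$, and (ii) follows. If $x_{j+1}>0$, then $\mu_{j+2}\le1-\mu_{j+1}\le2/3\le2\mu_j$ by (i). In (iii) we have $w_j=1-\mu_{j+1}\ge\mu_{j+2}$, and (i) applies to node $j+2$.
\qed

\subsection{A drift criterion} \label{subsec:criterion}

We use a quadratic Lyapunov function with a lower-order correction. Working with its square root avoids any moment assumption beyond the mean.

\begin{lemma} \label{lem:criterion}
Consider either topology, with $\lambda<1$. Let $A$ be a symmetric positive definite $N\times N$ matrix, let $h_1,\ldots,h_N$ be functions of the state with $|h_i|\le H<\infty$, and let $\varepsilon>0$. Suppose that, for all $i$ and $x$,
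\begin{equation} \label{eq:criterion}
\sum_{j=1}^NA_{ij}\big(\mu_j(x)-\lambda\big)+\Delta h_i(x)\ge\varepsilon\qquad\text{whenever }x_i>0 .
\end{equation}
Then the system is stable. If also $\E\xi^2<\infty$, then in the stationary regime
$$
\E\|Q\|\le K(1+\E\xi^2+H)/\varepsilon,
$$
where $K$ depends only on $N$ and $A$.
\end{lemma}

{\bf Proof.} Write $|x|_A=(x^{\top}Ax)^{1/2}$, which is a Euclidean norm. Given $Q(0)=x$, write $Q(1)=x+\zeta$. Then $\E\zeta_j=\lambda-\mu_j$, and $\|\zeta\|\le N+\sum_j\xi_j$ for every $x$. Define $L(0)=0$ and
$$
L(x)=|x|_A-\sum_{i=1}^N\frac{x_i}{|x|_A}\,h_i(x),\qquad x\ne0 .
$$
This function is bounded below and has finite drift in every state. If $\|x\|>N$, then $x+\zeta\ne0$, and we have the elementary inequalities
$$
|x+\zeta|_A-|x|_A-\frac{x^{\top}A\zeta}{|x|_A}\le\min\Big\{2|\zeta|_A,\frac{|\zeta|_A^2}{2|x|_A}\Big\},
\qquad
\Big|\frac{x+\zeta}{|x+\zeta|_A}-\frac{x}{|x|_A}\Big|_A\le\frac{2|\zeta|_A}{|x|_A}.
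$$
By dominated convergence, the expectations of both right-hand sides tend to $0$ as $\|x\|\to\infty$. Therefore
$$
\Delta L(x)\le-\sum_{i=1}^N\frac{x_i}{|x|_A}\Big(\sum_{j=1}^NA_{ij}(\mu_j-\lambda)+\Delta h_i(x)\Big)+o(1)\le-\varepsilon\frac{\|x\|}{|x|_A}+o(1).
$$
The two norms are equivalent, so the drift is below a negative constant outside a finite set. By Foster's criterion \cite{MT}, the expected time to reach or return to this set is finite from every state. The empty state is accessible from every state, because $\P(\xi=0)>0$ and a non-empty system transmits at least one packet per slot. Stability follows.

Now let $\E\xi^2<\infty$, and put $V(x)=\frac12|x|_A^2-\sum_ix_ih_i(x)$. This function is also bounded below, and \eqref{eq:criterion} gives
$$
\Delta V(x)\le-\varepsilon\|x\|+\tfrac12\E|\zeta|_A^2+H\,\E\|\zeta\|\le-\varepsilon\|x\|+K(1+\E\xi^2+H).
$$
Start from the empty state and sum over time to obtain
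$$
\limsup_{n\to\infty}\frac1n\sum_{m<n}\E\|Q(m)\|\le K(1+\E\xi^2+H)/\varepsilon .
$$
The ergodic theorem and Fatou's lemma give the same bound for the stationary mean.
\qed

\subsection{Main results} \label{subsec:main}

Both theorems concern the model of Section~\ref{sec:model}, so the arrivals are i.i.d.\ over nodes and slots with mean $\lambda$. Part (i) of the first theorem is the conjecture of \cite{SS18}. Part (iii) is the easy converse noted there, which we include for completeness.

\begin{theorem} \label{thm:circle}
Consider the circle topology with $N\ge4$.

(i) If $\lambda<c_N$, then the system is stable.

(ii) If $\lambda<c_N$ and $\E\xi^2<\infty$, then in the stationary regime
$$
\E\|Q\|\le K_N\,\frac{1+\E\xi^2}{c_N-\lambda},
$$
where $K_N$ depends only on $N$.

(iii) If $\lambda>c_N$, then the Markov chain $Q(n)$ is transient.
\end{theorem}

\begin{theorem} \label{thm:line}
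Consider the line topology with $N\ge4$. If $\lambda<5/12$, then the system is stable.
\end{theorem}

\begin{remark}
The proofs of Lemma~\ref{lem:criterion} and Theorem~\ref{thm:line} do not need the arrival distributions at different nodes to be equal. If their means are $\lambda_1,\ldots,\lambda_N$, the same proofs show that the line is stable when
$$
\lambda_{i-1}+4\lambda_i+\lambda_{i+1}<5/2,\qquad i=1,\ldots,N,
$$
where $\lambda_0=\lambda_{N+1}=0$. The proof of Theorem~\ref{thm:circle} does use the equality of the distributions, in Lemma~\ref{lem:corrector} below.
\end{remark}

\section{Proof of main results} \label{sec:proofs}

We verify \eqref{eq:criterion} in each topology. For the circle, Section~\ref{subsec:corrector} provides the building block of the functions $h_i$, and Section~\ref{subsec:weights} provides the entries of $A$.

\subsection{Silent pairs at an empty node} \label{subsec:corrector}

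If nodes $j$ and $j+2$ are empty and node $j+1$ is occupied, then $w_j=0$. So the condition $x_j=0$ alone gives no positive lower bound on $w_j$. The next lemma shows that the bound $1/16$ does hold after we add the drift of a bounded function.

\begin{lemma} \label{lem:corrector}
Consider the circle topology with $\lambda\ge3/10$. There is a bounded function $f$ on $\Z_+^2$ such that $f_j^+(x)=f(x_j,x_{j+2})$ and $f_j^-(x)=f(x_j,x_{j-2})$ satisfy
\begin{equation} \label{eq:corrector}
\Delta f_j^+(x)\ge\I\{x_j=0\}\Big(\frac1{16}-w_j\Big),\qquad
\Delta f_j^-(x)\ge\I\{x_j=0\}\Big(\frac1{16}-w_{j-1}\Big)
\end{equation}
for all $j$ and $x$. If $\E\xi^2<\infty$, then $|f|\le6\,\E\xi^2$.
\end{lemma}

{\bf Proof.} By reflection it is enough to prove the first inequality. Write $X=x_j$ and $Y=x_{j+2}$. One slot later these queue lengths are
$$
X'=X-D_j+\xi_j,\qquad Y'=Y-D_{j+2}+\xi_{j+2}.
$$
Let $\eta=\P(\xi>0)$. We use different functions for frequent and for infrequent arrivals.

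\medskip
{\em Case 1: $\eta\ge3/16$.} Take
$$
f(X,Y)=\I\{X=0\}\Big(\frac13\,\I\{Y>0\}-\frac1{16}\Big).
$$
The event $\{X'=0\}$ is independent of $\xi_{j+2}$, and $Y'\ge\xi_{j+2}$. Hence
$$
\E f(X',Y')\ge\P(X'=0)\Big(\frac\eta3-\frac1{16}\Big)\ge0 .
$$
So $\Delta f_j^+(x)\ge-f(X,Y)$, and \eqref{eq:corrector} follows from Lemma~\ref{lem:simple}(iii). Also $|f|\le1\le6\lambda\le6\,\E\xi^2$.

\medskip
{\em Case 2: $\eta<3/16$.} Here we use the fact that a large batch keeps node $j+2$ occupied for a long time. Let $G(u)=\E\min\{\xi,u\}$ for $u\ge0$. This function is non-decreasing and tends to $\lambda$. Define
$$
\gamma(v)=\min\Big\{\frac{1-3v}2,\ \frac34-3v\Big\}\quad\text{for }0\le v\le\frac14,
\qquad \gamma(v)=0\quad\text{for }v>\frac14 .
$$
The function $\gamma$ is non-increasing, takes values in $[0,1/2]$, is concave on $[0,1/4]$, and has integral $7/96$. Put
$$
v_m=\min\{G(m/2),1/4\},\qquad \psi(Y)=\sum_{m=1}^Y\gamma(v_m),\qquad g(X,Y)=\big(\psi(Y)-X\big)^+ .
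$$

We need two properties of $\psi$. As $\lambda>1/4$, there is a largest integer $m_0\ge0$ with $G(m_0/2)<1/4$. We have $\gamma(v_m)=0$ for $m>m_0$, so $\psi(Y)\le\min\{Y,m_0\}/2$. Thus $\psi$ and $g$ are bounded, and
\begin{equation} \label{eq:psi1}
G(\psi(Y))\le v_Y\qquad\text{for }Y\ge1 .
\end{equation}
Next, $\P(\xi\ge m)=G(m)-G(m-1)$, and so
\begin{equation} \label{eq:psi2}
\E\psi(\xi)=\sum_{m\ge1}\big(G(m)-G(m-1)\big)\,\gamma\big(G(m/2)\big)\ge\sum_{m\ge1}\int_{G(m-1)}^{G(m)}\gamma(v)\,dv=\frac7{96}.
\end{equation}
The inequality holds term by term. For $m\ge2$ it follows from $m/2\le m-1$ and monotonicity. For $m=1$ it reads $\eta\,\gamma(\eta/2)\ge\int_0^\eta\gamma(v)\,dv$, which follows from concavity.

Suppose that $Y>0$, and put $Z=\psi(Y-D_{j+2})-(X-D_j)$. Since $Z\le\psi(Y)$,
$$
g(X',Y')\ge(Z-\xi_j)^+\ge Z-\min\{\xi_j,\psi(Y)\}.
$$
Taking expectations and using \eqref{eq:psi1}, we get
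\begin{equation} \label{eq:gstep}
\E g(X',Y')\ge\psi(Y)-X+\mu_j-\gamma(v_Y)\mu_{j+2}-v_Y .
\end{equation}
We now bound $\Delta g=\E g(X',Y')-g(X,Y)$ in three situations.

\begin{enumerate}
\item Let $X>0$. If $g(X,Y)=0$, then $\Delta g\ge0$ because $g$ is non-negative. Otherwise $Y>0$ and $g(X,Y)=\psi(Y)-X$. By Lemma~\ref{lem:simple}(i) and (ii),
$$
\gamma(v_Y)\mu_{j+2}+v_Y\le(1-3v_Y)\mu_j+3v_Y\mu_j=\mu_j ,
$$
so \eqref{eq:gstep} again gives $\Delta g\ge0$.

\item Let $X=0$ and $Y>0$. We use \eqref{eq:gstep}, Lemma~\ref{lem:simple}(iii), and the bounds $\gamma(v_Y)\le12/13$ and $\gamma(v_Y)/3+v_Y\le1/4$. They give
$$
-\Delta g\le\gamma(v_Y)w_j+v_Y\le\frac{12}{13}\Big(w_j-\frac13\Big)+\frac14=\frac{12}{13}\Big(w_j-\frac1{16}\Big).
$$

\item Let $X=Y=0$. Restrict the expectation to the event $\{\xi_j=0\}$, which is independent of $\xi_{j+2}$. By \eqref{eq:psi2},
$$
\Delta g\ge(1-\eta)\,\E\psi(\xi)\ge\frac{13}{16}\cdot\frac7{96}>\frac{12}{13}\cdot\frac1{16}\ge\frac{12}{13}\Big(\frac1{16}-w_j\Big).
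$$
\end{enumerate}
Hence $f=\frac{13}{12}g$ satisfies \eqref{eq:corrector}.

Finally, suppose that $\E\xi^2<\infty$ and $u=\psi(Y)>0$. By \eqref{eq:psi1},
$$
\frac1{20}\le\lambda-G(u)=\E(\xi-u)^+\le\frac{\E\xi^2}{4u}.
$$
So $\psi\le5\,\E\xi^2$, and therefore $|f|\le6\,\E\xi^2$.
\qed

\subsection{Auxiliary definitions and facts} \label{subsec:weights}

Define real numbers $a_j$, $j\in\Z$, by the Laurent expansion
\begin{equation} \label{eq:a}
a(z)=\sum_{j\in\Z}a_jz^j=\big((7-y)^3-125\big)e^{y},\qquad\text{where }y=z+\frac1z .
\end{equation}
The series converges absolutely for every $z\ne0$. On the unit circle $y$ lies in $[-2,2]$, and $y=2$ only at $z=1$. Therefore
\begin{equation} \label{eq:aprop}
a_{-j}=a_j,\qquad\sum_{j\in\Z}a_j=0,\qquad a(z)>0\quad\text{if }|z|=1\text{ and }z\ne1 .
\end{equation}

To pass from nodes to pairs of neighbours, put $\alpha=a(-1)=604e^{-2}$ and
$$
\beta(z)=\sum_{k\in\Z}\beta_kz^k=\frac{\alpha-a(z)}{1+z}.
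$$
The singularity at $z=-1$ is removable, so this series also converges absolutely for every $z\ne0$. From the definition, the identity $\beta(1/z)=z\beta(z)$ and the value at $z=1$, we obtain
\begin{equation} \label{eq:bprop}
a_j=\alpha\,\I\{j=0\}-\beta_j-\beta_{j-1},\qquad\beta_{-1-k}=\beta_k,\qquad\sum_{k\in\Z}\beta_k=\frac\alpha2 .
\end{equation}
Consequently, in every state,
\begin{equation} \label{eq:pairs}
\sum_{j\in\Z}a_j\mu_j=\alpha\mu_0-\sum_{k\in\Z}\beta_k(\mu_k+\mu_{k+1})=\alpha\Big(\mu_0-\frac12\Big)+\sum_{k\in\Z}\beta_kw_k .
\end{equation}

The following lemma involves neither $N$ nor the arrival distribution. It is proved in the Appendix.

\begin{lemma} \label{lem:weights}
We have $\beta_k>0$ for all $k\ge1$. Moreover, for all integers $p,q\ge1$,
\begin{equation} \label{eq:Phi}
\Phi(p,q):=\alpha\Big(M(p,q)-\frac12\Big)+\sum_{k=-p}^{q-1}\beta_k\,d_{p+k}\,d_{q-1-k}+\frac{\beta_p+\beta_q}{16}>0 .
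\end{equation}
\end{lemma}

\begin{remark}
The generating function of the numbers $d_l$ is $e^{-z}/(1-z)$, and the exponential in \eqref{eq:a} is chosen to cancel its numerator. As a result, the sum of the first two terms of $\Phi(p,q)$ tends to exactly zero as $p\to\infty$, for every $q\ge3$. The cubic factor is tuned to the pairs $(p,q)=(1,2)$ and $(2,3)$. For both of them \eqref{eq:Phi} would fail without the last term, which will come from Lemma~\ref{lem:corrector}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:circle}}

Suppose first that $\lambda<3/10$. By Lemma~\ref{lem:simple}(i), condition \eqref{eq:criterion} holds with the identity matrix, $h_i=0$ and $\varepsilon=1/30$. As $c_N-\lambda\le1$, Lemma~\ref{lem:criterion} gives both (i) and (ii).

Now let $3/10\le\lambda<c_N$. By Lemma~\ref{lem:weights},
$$
\varphi=\min\{\Phi(p,q):\ p,q\ge1,\ p+q\le N\}
$$
is positive. With the functions $f_j^\pm$ of Lemma~\ref{lem:corrector}, define
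$$
A_{ij}=\sum_{m\in\Z}a_{j-i+mN}+\frac\varphi N,\qquad
h_i=\sum_{k\ge1}\beta_k\big(f^+_{i+k}+f^-_{i-k}\big).
$$
The functions $h_i$ are bounded. The matrix $A$ is symmetric and circulant, and depends only on $N$. Its eigenvalues are $\varphi$ and the numbers $a(z)$ with $z^N=1$, $z\ne1$. By \eqref{eq:aprop} it is positive definite.

We claim that \eqref{eq:criterion} holds with $\varepsilon=\varphi(c_N-\lambda)$. By rotation we may take $i=0$, which is the same node as $N$. So let $x_0>0$. Since $\sum_ja_j=0$, the left-hand side of \eqref{eq:criterion} equals
\begin{equation} \label{eq:row}
W(x)+\varphi\Big(\frac1N\sum_{j=1}^N\mu_j-\lambda\Big),\qquad\text{where }\ W(x)=\sum_{j\in\Z}a_j\mu_j+\Delta h_0(x).
\end{equation}

\begin{enumerate}
\item Suppose that all nodes are occupied. Then $\mu_j=c_N$ for all $j$, so $\sum_ja_j\mu_j=0$. Also $\Delta h_0(x)\ge0$, by \eqref{eq:corrector} and the positivity of $\beta_k$ for $k\ge1$. Thus $W(x)\ge0$, and \eqref{eq:row} is at least $\varphi(c_N-\lambda)$.

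\item Suppose that some node is empty. Let $-p$ and $q$ be the empty nodes nearest to $0$ in the periodic extension of $x$, so that $p,q\ge1$ and $p+q\le N$. By \eqref{eq:bprop} and \eqref{eq:pairs},
\begin{align*}
W(x)={}&\alpha\Big(\mu_0-\frac12\Big)+\beta_0(w_{-1}+w_0)\\
&+\sum_{k\ge1}\beta_k\big(w_k+\Delta f_k^+(x)\big)+\sum_{k\ge1}\beta_k\big(w_{-k-1}+\Delta f_{-k}^-(x)\big).
\end{align*}
By \eqref{eq:corrector}, the quantity $w_k+\Delta f_k^+(x)$ is at least $w_k$ if node $k$ is occupied, and at least $1/16$ if it is empty. We may therefore bound it below by $w_k$ for $k<q$, by $1/16$ for $k=q$, and by $0$ for $k>q$. We treat the last sum in the same way, with $p$ in place of $q$. This gives
$$
W(x)\ge\alpha\Big(\mu_0-\frac12\Big)+\sum_{k=-p}^{q-1}\beta_kw_k+\frac{\beta_p+\beta_q}{16}.
$$
By Lemma~\ref{lem:segment} the right-hand side equals $\Phi(p,q)$, which is at least $\varphi$. So \eqref{eq:row} is at least $\varphi(1-\lambda)\ge\varphi(c_N-\lambda)$.
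\end{enumerate}

The claim is proved, and Lemma~\ref{lem:criterion} gives (i). If $\E\xi^2<\infty$, we may take $H=12\,\E\xi^2\sum_{k\ge1}\beta_k$ in that lemma, which gives (ii).

For (iii), let $\lambda>c_N$. While all nodes are occupied, $Q(n)$ moves as a random walk with mean increment $\lambda-c_N>0$ in each coordinate. By the strong law of large numbers, if all initial queues are long enough, then with positive probability none of them ever empties and all tend to infinity. Such initial states are accessible from every state. Indeed, consider a run of slots in which every node receives a packet. No queue decreases, all nodes are occupied after the first slot, and from then on queue $i$ grows whenever a neighbour of $i$ is inspected first. Hence every state is transient.
\qed

\subsection{Proof of Theorem~\ref{thm:line}}

Take $h_i=0$, and let $A$ have entries $4$ on the diagonal, $1$ for $|i-j|=1$, and $0$ elsewhere. This matrix is positive definite by diagonal dominance, and its row sums are at most $6$. Thus \eqref{eq:criterion} holds with $\varepsilon=5/2-6\lambda>0$ once we show that
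\begin{equation} \label{eq:line}
\mu_{i-1}+4\mu_i+\mu_{i+1}\ge5/2\qquad\text{whenever }x_i>0 .
\end{equation}

Let $i-p$ and $i+q$ be the nearest empty nodes; recall that positions $0$ and $N+1$ count as empty. By symmetry we may assume that $p\le q$. The left-hand side of \eqref{eq:line} is $2+2\mu_i-w_{i-1}-w_i$. By Lemma~\ref{lem:segment} it equals $2+B$, where
$$
B=2M(p,q)-d_{p-1}d_q-d_pd_{q-1}.
$$
We check that $B\ge1/2$.

\begin{enumerate}
\item If $p=1$, then $M(1,q)=1-d_q$. Hence $B=2-3d_q\ge1/2$.

\item If $p=2$, then $w_{i-1}=0$ and $\mu_{i-1}=M(1,q+1)=1-d_{q+1}$. Hence $M(2,q)=d_{q+1}$ and $B=2d_{q+1}-d_{q-1}/2$. This equals $2/3$ for $q=2$ and $1/2$ for $q=3$. For $q\ge4$ it is at least $11/15-3/16>1/2$.

\item Let $p\ge3$. For $l\ge2$ we have $T_l\ge T_3\ge0$ on $[0,1]$, so $M(p,q)\ge\int_0^1T_3^2\,dt=179/420$. The sum $d_{p-1}d_q+d_pd_{q-1}$ equals $1/3$ if $p=q=3$. If $q\ge4$, it is at most $\frac38(d_{p-1}+d_p)\le\frac38\cdot\frac56<\frac13$. Hence $B\ge179/210-1/3>1/2$.
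\end{enumerate}

This proves \eqref{eq:line}, and the theorem follows from Lemma~\ref{lem:criterion}.
\qed

\section{Conclusions and further work} \label{sec:conclusion}

On a circle of $N\ge4$ nodes, with arrivals that are i.i.d.\ over nodes and slots, the stability threshold of standard discrete-time CSMA is the parking constant $c_N$. In particular, the threshold does not depend on the shape of the arrival distribution. Two questions about this system remain. We have not determined what happens at $\lambda=c_N$. Also, the constant $K_N$ given by our proof grows very quickly with $N$, and the true dependence of the mean queue length on $N$ is open.

For the line we have raised the sufficient condition from $\lambda<2/5$ to $\lambda<5/12$, but the exact condition is still unknown. The proof for the circle uses the fact that all saturation throughputs are equal, and this fails near the ends of a line.

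The multi-hop conjecture of \cite{SS18} is not covered by our argument either. There the packets reaching a node depend on the transmissions of its neighbour, whereas Lemma~\ref{lem:corrector} relies on independent arrivals.

\section*{Appendix}

{\bf Proof of Lemma~\ref{lem:weights}.} We first compute a few of the $\beta_k$ and bound the others from below. We then write $\Phi(p,q)$ as a sum of two positive one-sided terms and a small remainder. This leaves seven pairs $(p,q)$, which are evaluated directly.

\medskip
{\em Step 1: the first coefficients.} The coefficient of $z^j$ in $e^{z+1/z}$ is
$$
I_j=\sum_{m\ge0}\frac1{m!\,(m+|j|)!}.
$$
With $y=z+1/z$ we have
\begin{equation} \label{eq:poly}
(7-y)^3-125=260-150(z+z^{-1})+21(z^2+z^{-2})-(z^3+z^{-3}),
\end{equation}
and therefore
$$
a_j=260I_j-150(I_{j-1}+I_{j+1})+21(I_{j-2}+I_{j+2})-(I_{j-3}+I_{j+3}).
$$
To nine decimal places,
$$
\begin{array}{llll}
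I_0=2.279585302,&I_1=1.590636855,&I_2=0.688948448,&I_3=0.212739959,\\
I_4=0.050728570,&I_5=0.009825679,&I_6=0.001600173,&I_7=0.000224639.
\end{array}
$$
By \eqref{eq:bprop}, $\beta_0=(\alpha-a_0)/2$ and $\beta_k=-a_k-\beta_{k-1}$ for $k\ge1$. This gives the following values, each with an error below $10^{-4}$:
\begin{equation} \label{eq:values}
\begin{array}{lll}
\alpha=81.7425,\quad&\beta_0=-31.1345,\quad&\beta_1=25.7177,\\
\beta_2=18.3261,&\beta_3=5.9846,&\beta_4=1.3002.
\end{array}
\end{equation}

\medskip
{\em Step 2: the remaining coefficients.} Put $u=y+2=(1+z)^2/z$. Then
$$
-a(z)=e^{-2}(u^3-27u^2+243u-604)e^u=e^{-2}\sum_{n\ge0}\rho_n\frac{u^n}{n!},
$$
where $\rho_n=n^3-30n^2+272n-604$. The term with $n=0$ equals $-\alpha$. Dividing the other terms by $1+z$, we find that for $k\ge0$
$$
\beta_k=e^{-2}\sum_{n\ge k+1}\frac{\rho_n}{n!}\binom{2n-1}{n+k}.
$$
The factorisation $\rho_n-59=(n-13)\big((n-4)(n-13)-1\big)$ shows that $\rho_n\ge59$ for all integers $n\ge4$. So for $k\ge3$ we have $\beta_k\ge59J_k$, where $J_k\ge0$ is the same expression with every $\rho_n$ replaced by $1$.

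The number $J_k$ is the coefficient of $z^k$ in $(e^y-e^{-2})/(1+z)$. Hence $J_k+J_{k+1}=I_{k+1}$ for $k\ge0$, and it follows that $J_k\ge I_{k+1}-I_{k+2}$. Comparing the series term by term gives $I_{k+2}\le I_{k+1}/(k+2)$. Therefore
\begin{equation} \label{eq:tail}
\beta_k\ge59\cdot\frac45\,I_{k+1}\ge\frac{47}{(k+1)!}\qquad\text{for }k\ge3 .
\end{equation}
Together with \eqref{eq:values}, this proves that $\beta_k>0$ for all $k\ge1$. The only negative coefficients are thus $\beta_0=\beta_{-1}$, and \eqref{eq:bprop} gives
\begin{equation} \label{eq:total}
\alpha+\sum_{k\in\Z}|\beta_k|=\frac{3\alpha}2-4\beta_0<248 .
\end{equation}

\medskip
{\em Step 3: the one-sided terms.} For $q\ge1$ put
$$
m_q=\int_0^1e^{-t}T_{q-1}(t)\,dt,\qquad
S_q=\alpha\Big(m_q-\frac12\Big)+\frac1e\sum_{k\in\Z}\beta_k\,d_{q-1-k}.
$$
We show that
\begin{equation} \label{eq:S}
S_1=20/e,\qquad S_2=-1/e,\qquad S_q=0\quad\text{for }q\ge3 .
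\end{equation}
As $q\to\infty$, we have $m_q\to(1-e^{-2})/2$ and $d_{q-1-k}\to1/e$. Since $\sum_k\beta_k=\alpha/2$, it follows that $S_q\to0$. Next,
$$
m_q+m_{q+1}=-\int_0^1\big(e^{-t}T_q(t)\big)'\,dt=1-\frac{d_q}e .
$$
Combining this with the first identity in \eqref{eq:bprop}, we obtain
$$
S_q+S_{q+1}=-\frac{U_q}e,\qquad\text{where }\ U_q=\sum_{j\in\Z}a_j\,d_{q-j}.
$$
Here $U_q\to0$, because $\sum_ja_j=0$. The difference
$$
U_q-U_{q-1}=\sum_{j\le q}a_j\frac{(-1)^{q-j}}{(q-j)!}
$$
is the coefficient of $z^q$ in $a(z)e^{-z}$, that is, in the product of \eqref{eq:poly} and $e^{1/z}$. This coefficient is $0$ for $q\ge4$, it is $-1$ for $q=3$, and it is $20$ for $q=2$. Hence $U_q=0$ for $q\ge3$, $U_2=1$ and $U_1=-19$. For $q\ge3$ we now have $S_{q+1}=-S_q$, and $S_q\to0$ forces $S_q=0$. The values of $S_2$ and $S_1$ in \eqref{eq:S} follow.

Put $\sigma_q=S_q+\beta_q/16$. By \eqref{eq:values}, \eqref{eq:tail} and \eqref{eq:S},
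\begin{equation} \label{eq:sigma}
\sigma_1>8.9,\quad\sigma_2>0.77,\quad\sigma_3>0.37,\quad\sigma_4>0.08,\qquad\sigma_q>\frac{2.9}{(q+1)!}\quad\text{for }q\ge5 .
\end{equation}

\medskip
{\em Step 4: the remainder.} The sum in \eqref{eq:Phi} may be taken over all $k\in\Z$, since $d_l=0$ for $l<0$. Define
\begin{align*}
R(p,q)={}&\alpha\int_0^1\big(T_{p-1}(t)-e^{-t}\big)\big(T_{q-1}(t)-e^{-t}\big)\,dt\\
&+\sum_{k\in\Z}\beta_k\big(d_{p+k}-e^{-1}\big)\big(d_{q-1-k}-e^{-1}\big).
\end{align*}
Expanding the products, and using $\beta_{-1-k}=\beta_k$ and $\sum_k\beta_k=\alpha/2$, gives
\begin{equation} \label{eq:split}
\Phi(p,q)=\sigma_p+\sigma_q+R(p,q).
\end{equation}

Let $n=p+q+1$ and $\nu_n=\lfloor n/2\rfloor!\,\lceil n/2\rceil!$. Write $r^+=\max\{r,0\}$. Any integers $r,s$ with $r+s=n$ satisfy $(r^+)!\,(s^+)!\ge\nu_n$.

On $[0,1]$ we have $|T_{p-1}(t)-e^{-t}|\le t^p/p!$. So the integral in $R(p,q)$ has absolute value at most
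$$
\frac1{p!\,q!\,(p+q+1)}\le\frac1{(p+1)!\,q!}\le\frac1{\nu_n}.
$$
Also $|d_{r-1}-e^{-1}|\le1/(r^+)!$ for every integer $r$. Taking $r=p+k+1$ and $s=q-k$, we see that the factor multiplying $\beta_k$ in $R(p,q)$ has absolute value at most $1/\nu_n$. By \eqref{eq:total},
$$
|R(p,q)|\le248/\nu_{p+q+1}.
$$

As $\Phi$ is symmetric, let $p\le q$. The sequence $\nu_n$ is non-decreasing, with $\nu_6=36$, $\nu_8=576$, $\nu_9=2880$ and $\nu_{10}=14400$. By \eqref{eq:sigma} and \eqref{eq:split}, $\Phi(p,q)>0$ in each of the following cases.
\begin{itemize}
\item If $p=1$ and $q\ge4$, then $|R|<7<\sigma_1$.
\item If $p=2$ and $q\ge5$, then $|R|<0.44<\sigma_2$.
\item If $p=3$ and $q=4$, then $|R|<0.44<\sigma_3+\sigma_4$.
\item If $p=3$ and $q\ge5$, then $|R|<0.09<\sigma_3$.
\item If $p=q=4$, then $|R|<0.09<2\sigma_4$.
\item If $p=4$ and $q\ge5$, then $|R|<0.02<\sigma_4$.
\item If $p\ge5$, then $\nu_n\ge p!\,(p+1)!\ge120\,(p+1)!$, and so $|R|<2.1/(p+1)!<\sigma_p$.
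\end{itemize}

\medskip
{\em Step 5: the seven remaining pairs.} The third column of the table comes directly from \eqref{eq:Phi} and $\beta_{-1-k}=\beta_k$. The last column is obtained by substituting \eqref{eq:values}, and each of its entries has an error below $10^{-3}$.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|l|r}
(p,q)&M(p,q)&\Phi(p,q)&\text{value}\\ \hline
(1,1)&1&\frac12\alpha+\frac18\beta_1&44.086\\
(1,2)&\frac12&\frac12(\beta_0+\beta_1)+\frac1{16}(\beta_1+\beta_2)&0.044\\
(1,3)&\frac23&\frac16\alpha+\frac13(\beta_0+\beta_2)+\frac1{16}(\beta_1+\beta_3)&11.336\\
(2,2)&\frac13&-\frac16\alpha+\frac23\beta_1+\frac18\beta_2&5.812\\
(2,3)&\frac38&-\frac18\alpha+\frac14\beta_0+\frac38(\beta_1+\beta_2)+\frac1{16}(\beta_2+\beta_3)&0.034\\
(2,4)&\frac{11}{30}&-\frac2{15}\alpha+\frac16\beta_0+\frac8{15}\beta_1+\frac{11}{30}\beta_3+\frac1{16}(\beta_2+\beta_4)&1.049\\
(3,3)&\frac7{15}&-\frac1{30}\alpha+\frac13\beta_0+\frac{11}{15}\beta_2+\frac18\beta_3&1.084
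\end{array}
$$
All seven values are positive, and the lemma is proved.
\qed

\begin{thebibliography}{99}

\bibitem{Flory} P.~J. Flory. Intramolecular reaction between neighboring substituents of vinyl polymers. {\em J. Amer. Chem. Soc.} 61 (1939), 1518--1521.

\bibitem{Gerin} L. Gerin. The Page--R\'enyi parking process. {\em Electron. J. Combin.} 22 (2015). arXiv:1411.8002.

\bibitem{JW} L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. {\em IEEE/ACM Trans. Netw.} 18 (2010), 960--972.

\bibitem{KM} P.~R. Kumar and S.~P. Meyn. Stability of queueing networks and scheduling policies. {\em IEEE Trans. Automat. Control} 40 (1995), 251--260.

\bibitem{Kushner} H.~J. Kushner. {\em Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. {\em Markov Chains and Stochastic Stability}. Springer, 1993.

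\bibitem{Page} E.~S. Page. The distribution of vacancies on a line. {\em J. Roy. Statist. Soc. Ser. B} 21 (1959), 364--374.

\bibitem{PS} P. Popineau and S. Shneer. An instability condition for queueing systems with state-dependent departure rates. arXiv:2304.08853, 2023.

\bibitem{ShahShin} D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. {\em Ann. Appl. Probab.} 22 (2012), 128--171.

\bibitem{SS18} S. Shneer and A. Stolyar. Stability conditions for a discrete-time decentralised medium access algorithm. {\em Ann. Appl. Probab.} 28 (2018), 3600--3628. arXiv:1707.01548.

\bibitem{SS20} S. Shneer and A. Stolyar. Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks. {\em Queueing Syst.} 94 (2020), 109--128.

\bibitem{SV} S. Shneer and P.~M. van de Ven. Per-site occupancy in the discrete parking problem. {\em Statist. Probab. Lett.} 120 (2017), 141--146.

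\bibitem{TE} L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. {\em IEEE Trans. Automat. Control} 37 (1992), 1936--1948.

\bibitem{Ven} P.~M. van de Ven, S.~C. Borst, J.~S.~H. van Leeuwaarden and A. Prouti\`ere. Insensitivity and stability of random-access networks. {\em Perform. Eval.} 67 (2010), 1230--1242.

\end{thebibliography}

\end{document}
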